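# Analyzing the Buffer Algorithm for the Online $Q_n$ Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nunkesser, Schettlinger and Fried (2008) state that their buffer algorithm updates the $Q_n$ estimator in expected amortized time $\mathcal O(\log n)$ for a constant signal with stationary noise. We show that this statement is false. For independent Gaussian noise the algorithm needs $\Omega(\sqrt n)$ time with any buffer size, and $\Omega(n)$ time with a buffer of linear size. We then give a short proof that a modified algorithm needs expected amortized time $\mathcal O(\sqrt n\log n)$ for any independent and identically distributed noise.

## 1 Introduction

Monitoring a time series with outliers calls for estimates of level and spread that are robust and cheap to update. The $Q_n$ scale estimator of Rousseeuw and Croux (1993) and the Hodges-Lehmann location estimator (HL) are natural candidates. Both are order statistics of values attached to pairs of observations. For a window of width $n$ they can be computed in $\mathcal O(n\log n)$ time (Johnson and Mizoguchi (1978), Croux and Rousseeuw (1992)).

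Building on Smid (1991), Nunkesser et al. (2008) keep the pair values close to the current solution in a buffer, which is recomputed when the solution leaves it. Their Theorem 1 asserts an expected amortized update time of $\mathcal O(\log n)$ when the signal is constant and the noise is stationary. The proof notes that the displacement of the solution in the buffer has mean zero, and infers that recomputations cost nothing in expectation. This inference is invalid, because the displacement typically has absolute value of order $n$.

Cafaro et al. (2019) give a different algorithm with worst case update time $\mathcal O(n)$. They also observe experimentally that recomputations dominate the running time of the buffer algorithm for normal data. They ascribe the slowdown to ranks that are not equiprobable, although ranks are equiprobable for all continuous independent and identically distributed (i.i.d.) data. The logarithmic bound is still quoted by Nunkesser (2026), and we know of no earlier refutation.

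We do not give a simpler proof of the stated theorem, because it is false. Instead we disprove it for i.i.d. Gaussian noise, which is both stationary and exchangeable, and prove a corrected version. For Gaussian noise the corrected bound is optimal among buffer algorithms up to a factor $\log n$. Our lower bounds do not apply to algorithms of other kinds.

Section 2 contains the lower bounds. Section 3 treats the modified algorithm, including a condition on ties under which it does achieve $\mathcal O(\log n)$ for i.i.d. data. Section 4 concludes.

## 2 Lower bounds for updating the $Q_n$ and the HL estimator

A *pair* in an index set $V$ is an element $(i,j)\in V^2$ with $i<j$ for the $Q_n$ and $i\le j$ for the HL estimator. Its *value* $h(x_i,x_j)$ is $|x_i-x_j|$ or $(x_i+x_j)/2$, respectively. Let $N_V(u)$ count the pairs in $V$ with value at most $u$, and let $N_V(u-)$ count those with value below $u$. For the window $W_t=\{t-n+1,\dots,t\}$ we write $N_t=N_{W_t}$.

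Let $\theta_t(r)$ be the $r$th smallest of the $M$ pair values in $W_t$, with $\theta_t(r)=-\infty$ for $r<1$ and $\theta_t(r)=\infty$ for $r>M$. Up to a correction factor, the estimate is $\theta_t=\theta_t(k)$, where $k=\binom{\lfloor n/2\rfloor+1}{2}$ for the $Q_n$ and $k$ is either middle rank for the HL estimator. Thus

$$k=p\binom n2+\mathcal O(n),\qquad p=\tfrac14\ \text{ or }\ p=\tfrac12,\ \text{ respectively.}\tag{1}$$

An algorithm is initialized at time $n$ and performs updates at times $n+1,\dots,n+T$, where $T\ge 2n$ is arbitrary. Its *amortized time* is its total time divided by $T$, with arithmetic operations and comparisons at unit cost. Our lower bounds leave out the initialization, and our upper bounds include it.

A *buffer algorithm* has at each time $t$ an interval $I_t$ and a buffer $\mathcal B_t$ with the following properties.

- **(B1)** The interval $I_t$ contains $\theta_t$, and $\mathcal B_t$ contains every pair in $W_t$ whose value is in the interior of $I_t$.
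- **(B2)** We have $I_t\subseteq I_{t-1}$ unless the buffer is recomputed at time $t$.
- **(B3)** A recomputation takes at least $n$ steps. Each update, and each insertion of a pair into the buffer, takes at least one step.

The algorithm of Nunkesser et al. (2008) is of this type, with $I_t$ reaching from the smallest to the greatest buffer element. Its deletion routine can only shorten this interval, its insertion routine stores exactly the new values inside it, and its recomputation processes the whole window. This holds for every initial buffer size, with or without bounds on the later size.

We call the data *regular* if they are i.i.d. with a fixed density that is positive on an open interval $J$, possibly unbounded, and zero elsewhere. A constant signal with i.i.d. Gaussian, Gaussian mixture or uniform noise is regular. Throughout this section the data are regular, and constants may depend on their distribution function $F$.

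Almost surely, different pairs then have different values. The distribution function $G$ of $h(x_1,x_2)$ is continuous, and it is strictly increasing wherever $0<G<1$. Define $q$ by $G(q)=p$ and put

$$g(x)=P\big(h(x,x_1)\le q\big)=\begin{cases}F(x+q)-F(x-q)&\text{for the }Q_n,\\ F(2q-x)&\text{for the HL estimator.}\end{cases}$$

If $|V|\le n$ and $A$ is a nonrandom interval with $\gamma=P(h(x_1,x_2)\in A)$, Chebyshev's inequality gives

$$\#\{\text{pairs in }V\text{ with value in }A\}=\gamma\binom{|V|}{2}+\mathcal O_P\big(n+\sqrt{\gamma n^3}\big).\tag{2}$$

Indeed, at most $n$ pairs have $i=j$. Among the indicators of the other pairs, only $\mathcal O(n^3)$ covariances are nonzero, and each is at most $\gamma$. We also need the following case of the projection of Hoeffding (1948).

**Lemma 1.** *For regular data, $\sigma^2=\operatorname{Var}g(x_1)$ is positive and*

$$N_t(q)-k=n\sum_{i\in W_t}\big(g(x_i)-p\big)+\mathcal O_P(n).$$

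*Proof.* The function $g$ is continuous and $Eg(x_1)=p$, so $\sigma=0$ would force $g=p$ on $J$. For unbounded $J$ this is impossible, because the limits of $g$ at $\pm\infty$ are $0$ or $1$. For bounded $J$, near its left end $g(x)$ equals $F(x+q)$ or $F(2q-x)$. Then $F$ would equal $p$ on an interval of positive length, whereas $F$ is strictly increasing wherever $0<F<1$.

For $i<j$, the bounded variable $\mathbf 1\{h(x_i,x_j)\le q\}-g(x_i)-g(x_j)+p$ has mean zero given $x_i$, and also given $x_j$. These variables are therefore uncorrelated, and their sum over $i<j$ in $W_t$ is $\mathcal O_P(n)$. Rearranging and using (1) gives the formula. □

### 2.1 Buffers of Arbitrary Size

A buffer algorithm has to pay for every pair whose value the estimate passes, and the estimate passes many of them.

**Theorem 1.** *For regular data, every buffer algorithm for the $Q_n$ or the HL estimator has expected amortized time $\Omega(\sqrt n)$ per update. In particular, Theorem 1 of Nunkesser et al. (2008) fails for a constant signal with i.i.d. Gaussian noise.*

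*Proof.* Say that a pair is *passed* at time $t$ if it lies in $W_{t-1}\cap W_t$ and its value lies in $(\theta_{t-1},\theta_t]$. An update removes at most $n$ pairs, so $N_t(\theta_{t-1})\ge k-n$, while $N_t(\theta_t)=k$. Hence at most $n$ pairs are passed at time $t$. If there is no recomputation at time $t$, then $\theta_{t-1},\theta_t\in I_{t-1}$, so all but at most one of the passed pairs belong to $\mathcal B_{t-1}$. The number of different passed pairs, not counting pairs in the initial window, is therefore at most

$$n\cdot\#\text{recomputations}+\#\text{updates}+\#\text{buffer insertions}\ \le\ 3\cdot\text{total time}.\tag{3}$$

Now fix $t$, and let $m=\lfloor n/2\rfloor$ and $U=W_t\cap W_{t+m}$. By Lemma 1 and the central limit theorem,

$$n^{-3/2}\big(N_t(q)-k,\ N_{t+m}(q)-k\big)$$

converges in distribution to a centered normal vector with variances $\sigma^2>0$ and correlation $1/2$. So the probability of the event

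$$N_t(q)\ge k\quad\text{and}\quad N_{t+m}(q)<k-n^{3/2}$$

tends to some $c>0$.

Define $q'$ by $G(q')=p+n^{-1/2}$. By (2), the number of pairs with value in $(q,q']$ is $(\frac12+o_P(1))n^{3/2}$ in $W_{t+m}$ and $(\frac18+o_P(1))n^{3/2}$ in $U$. For large $n$, with probability at least $c/2$, we thus have

$$\theta_t\le q<q'<\theta_{t+m}$$

and at least $n^{3/2}/9$ pairs in $U$ with value in $(q,q']$. Each of these pairs is passed at the first time after $t$ at which the estimate is at least its value.

None of these probabilities depends on $t$. Take $t=2n,3n,\dots,\lfloor T/n\rfloor n$. This gives at least $T/(3n)$ sets $U$, disjoint from each other and from the initial window. By (3), the expected total time is $\Omega(T\sqrt n)$. □

### 2.2 Buffers of Linear Size

The original argument assumes a buffer with $\mathcal O(n)$ elements. In that case a constant fraction of the updates require a recomputation.

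**Theorem 2.** *Let the data be regular, and let a buffer algorithm satisfy $E|\mathcal B_t|\le Kn$ for all $t$, with a constant $K>0$. There is a constant $L$ such that, for large $n$, any given $L$ consecutive updates include a recomputation with probability at least $1/2$. Hence the expected amortized time per update is $\Omega(n)$.*

*Proof.* Fix $L$ and put $u=\theta_{t+L}$. If there is no recomputation at times $t+1,\dots,t+L$, then $I_t$ contains both $\theta_t$ and $u$. By (B1) this implies

$$|\mathcal B_t|\ge|N_t(u)-k|-1=|N_t(u)-N_{t+L}(u)|-1.\tag{4}$$

Let $d_i$ count the indices $j\in W_t\cap W_{t+L}$ with $h(x_i,x_j)\le u$. The pairs common to both windows cancel, so

$$N_t(u)-N_{t+L}(u)=\sum_{i\in W_t\setminus W_{t+L}}d_i-\sum_{i\in W_{t+L}\setminus W_t}d_i+\mathcal O(L^2).$$

Applying (2) to $(-\infty,q\pm\varepsilon]$ shows that $u\to q$ in probability as $n\to\infty$. The set $\{y:h(x_i,y)\le u\}$ is an interval, so the Glivenko-Cantelli theorem and the uniform continuity of $F$ give $d_i/n=g(x_i)+o_P(1)$. Thus $(N_t(u)-N_{t+L}(u))/n$, whose distribution does not depend on $t$, converges in distribution to

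$$Z_L=\sum_{i=1}^L\big(g(x_i)-g(x_{L+i})\big).$$

Since $\sigma>0$, the central limit theorem yields an $L$ with $P(|Z_L|>4K+1)>3/4$. For large $n$, the right side of (4) then exceeds $4Kn$ with probability at least $3/4$. By Markov's inequality, the left side does so with probability at most $1/4$. Hence (4) fails with probability at least $1/2$. The time bound follows from (B3). □

The limit $Z_L$ has mean zero, in agreement with the original argument. Its positive variance is what forces the recomputations.

## 3 A corrected running time bound

We now let the buffer grow as far as the data require. The solution is enclosed between two order statistics, in the spirit of Floyd and Rivest (1975), and their distance in rank is found by the usual doubling device. Ties are handled by strict and weak rank counters, as in Nunkesser (2026). The data need no longer be regular.

### 3.1 Online Algorithm

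We store the window in a queue and in a balanced search tree with rank information. We also keep a parameter $s\ge n$, thresholds $a\le b$ and the counters $N_t(a-)$, $N_t(a)$ and $N_t(b)$. A second such tree $\mathcal B$ holds the pairs with value in the open interval $(a,b)$, ordered by value and then by indices. At time $n$ we set $s=n$ and recompute.

**Recomputation at time $t$**

1. Set $a=\theta_t(k-s)$ and $b=\theta_t(k+s)$.
2. Compute the counters and fill $\mathcal B$ anew.

**Update at time $t$**

1. Delete $x_{t-n}$ and insert $x_t$, adjusting the counters and $\mathcal B$.
2. If $n$ divides $t$, set $s=n$ and recompute. Otherwise, if $N_t(a-)\ge k$ or $N_t(b)<k$, double $s$ and recompute.
3. Put $r=k-N_t(a)$. Return $a$ if $r\le0$, the $r$th value in $\mathcal B$ if $1\le r\le|\mathcal B|$, and $b$ otherwise.

The counter test in Step 2 says that $\theta_t\notin[a,b]$. Hence $\theta_t\in[a,b]$ after Step 2, and Step 3 returns $\theta_t$. This is a buffer algorithm with $I_t=[a,b]$.

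For fixed $x$ and $u$, the $y$ with $h(x,y)\le u$ form an interval, as do those with $h(x,y)<u$. So an update needs a constant number of tree searches, plus $\mathcal O(\log n)$ time for each pair that enters or leaves $\mathcal B$ in Step 1, plus a possible recomputation.

A recomputation uses the selection method of Johnson and Mizoguchi (1978), which we recall. In the sorted window, the pair values form at most $n$ sorted rows. The position at which a threshold cuts a row is monotone in the row, so one sweep finds all these positions in $\mathcal O(n)$ time. As threshold, take the median of the medians of the remaining row segments, weighted by their lengths, which is also found in linear time. A sweep then either confirms it as the desired order statistic or discards at least a quarter of the remaining candidates.

Thus $a$, $b$ and the counters are found in $\mathcal O(n\log n)$ time. Fewer than $2s$ values lie in $(a,b)$, so a recomputation takes $\mathcal O(s\log n)$ time. Clearing the old buffer is charged to the insertion of its elements.

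### 3.2 Running Time

A *phase* consists of $n$ consecutive times starting at a multiple of $n$. The update work preceding its first recomputation takes $\mathcal O(n\log n)$ time, and afterwards all phases proceed alike. We therefore consider the phase $n\le t<2n$.

Let $V=\{1,\dots,2n\}$, let $G$ again be the distribution function of $h(x_1,x_2)$, and let $D$ be the least integer such that

$$\Big|N_S(u)-\binom{|S|}{2}G(u)\Big|\le D\tag{5}$$

for all $u$ and all sets $S\subseteq V$ of consecutive indices. By taking limits, (5) also holds at $u-$ and at $\pm\infty$.

**Lemma 2.** *For every realization of the data, the phase takes $\mathcal O((n+D)\log n)$ time.*

*Proof.* For times $t,t'$ of the phase, (5) gives $N_t\ge N_{t'}-2D$, and hence

$$\theta_t(r)\le\theta_{t'}(r+2D)\quad\text{for all integers }r.\tag{6}$$

After a recomputation with $s\ge2D$, the estimate therefore stays in $[a,b]$ for the rest of the phase. So $s\le n+4D$ throughout. As $s$ doubles each time, all recomputations together take $\mathcal O((n+D)\log n)$ time.

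Put $w=n+6D\ge s+2D$. By (6), every interval $(a,b)$ of the phase is contained in the open interval $A=(\theta_n(k-w),\theta_n(k+w))$. Fewer than $2w$ pairs in $W_n$ have their value in $A$. By (5) for $W_n$, the mass $\gamma$ of $A$ under $G$ satisfies $\binom n2\gamma\le 2w+2D$. By (5) for $V$, at most

$$\binom{2n}{2}\gamma+2D=\mathcal O(n+D)$$

pairs in $V$ have their value in $A$. Step 1 of the updates inserts each of them at most once and deletes each at most once. □

To bound $D$ we split the pairs into groups with independent values. This device is due to Hoeffding (1963); see Helmers et al. (1988) for related bounds on the empirical distribution of pair values in a single sample. Grouping by $i+j$ lets us treat all windows at once.

We use the Dvoretzky-Kiefer-Wolfowitz inequality in the form of Massart (1990): for i.i.d. $y_1,\dots,y_r$ with any distribution function $G$ and all $z>0$,

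$$Y_r=\sup_u\Big|\sum_{\ell=1}^r\big(\mathbf 1\{y_\ell\le u\}-G(u)\big)\Big|\quad\text{satisfies}\quad P(Y_r>z)\le2e^{-2z^2/r}.$$

**Lemma 3.** *For i.i.d. data, $ED^2=\mathcal O(n^3)$ with an absolute constant.*

*Proof.* Integrating the tail bound gives $EY_r^2\le r$. As a supremum of absolute values of martingales, $(Y_r)$ is a submartingale, so Doob's inequality gives $E\max_{r\le n}Y_r^2\le4n$.

For each of the fewer than $4n$ possible sums $c$, list the pairs $i<j$ in $V$ with $i+j=c$ by increasing $j-i$. A list has at most $n$ pairs. They share no index, so their values are i.i.d. with distribution function $G$. Let $Y_r^{(c)}$ be the variable $Y_r$ for these values.

The pairs of a list are nested, so those lying in a set $S$ of consecutive indices form an initial segment of the list. Allowing $2n$ for the pairs with $i=j$ and $1$ for rounding, we obtain

$$D\le 2n+1+\sum_c\max_rY_r^{(c)}.$$

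Minkowski's inequality now gives $(ED^2)^{1/2}\le2n+1+8n^{3/2}$. □

**Theorem 3.** *For a constant signal with i.i.d. noise, the algorithm of Section 3.1 computes the $Q_n$ or the HL estimator exactly, and its expected amortized time per update is*

*(a) $\mathcal O(\sqrt n\log n)$, with a constant independent of the noise distribution;*

*(b) $\mathcal O(\log n)$, with a constant depending on the noise distribution, if $G(q-)<p<G(q)$ for some $q$.*

*Proof.* The run meets at most $T/n+1$ phases. By Lemmas 2 and 3, each takes expected time $\mathcal O(n^{3/2}\log n)$. This proves (a).

For (b), by (1) and (5) there is a $\delta>0$ such that, for large $n$, the event $D\le\delta n^2$ implies

$$N_t(q-)<k-n\quad\text{and}\quad N_t(q)\ge k+n$$

throughout the phase. On this event the first recomputation sets $a=b=q$, the buffer stays empty and no further recomputation occurs. The phase then takes $\mathcal O(n\log n)$ time. Outside this event we have $D\le D^2/(\delta n^2)$, and the right side has expectation $\mathcal O(n)$ by Lemma 3. By Lemma 2, the expected time of a phase is $\mathcal O(n\log n)$. □

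Since the constant in (a) is absolute, de Finetti's theorem extends (a) to every infinite exchangeable sequence. We make no such claim for general stationary noise. Part (b) covers i.i.d. measurements rounded to a fixed grid, unless the step function $G$ takes exactly the value $p$.

## 4 Conclusions

The logarithmic bound stated for the buffer algorithm fails already for i.i.d. Gaussian noise. For regular data, the best expected amortized time of a buffer algorithm lies between $\Omega(\sqrt n)$ and $\mathcal O(\sqrt n\log n)$, and a buffer of linear size forces $\Omega(n)$. The modified algorithm recovers the logarithmic bound for i.i.d. data when the level $p$ lies strictly inside a jump of the distribution function of the pair values. Whether an algorithm of another kind can achieve it for continuous noise is not settled here.
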